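# What Completions Remember: Reconstruction and Equivalence of Structured Argumentation Frameworks with Uncertain Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Proietti and Yuste-Ginel compare formalisms for arguing under uncertainty through an equivalence between sets of completions. We apply this relation to individual ASPIC⁺ frameworks and ask what two equivalent frameworks have in common, and how hard their equivalence is to decide.

The completions always determine, up to renaming, the uncertain rules and premises used by each argument. Call a framework *fully uncertain* if all its rules are uncertain and no rule concludes a certain premise. When such a framework is finite and acyclic, its completions also determine its rule structure, up to an explicit unfolding.

For finite frameworks without preferences, equivalence is decidable even when there are infinitely many arguments. In the acyclic case it is equivalent to Boolean circuit isomorphism under randomised reductions, and it becomes graph-isomorphism-complete under full uncertainty. With cycles it is $\mathsf{C_=P}$-hard, and so outside the polynomial hierarchy unless that hierarchy collapses. With cycles and full uncertainty it is $\mathsf{coNP}$-hard and lies in $\Sigma_3^p$. The results also hold for assumption-based argumentation with tree-based arguments.

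## 1 Introduction

Passing from a structured argumentation framework to its defeat graph discards information. The graph does not say which rules an argument applies, or which arguments share a premise. An *incomplete* framework, however, has a whole family of graphs as its abstract counterpart. These are its completions, obtained by settling in every possible way which uncertain rules and premises are present. Arguments appear and disappear together across the family, and this may reveal what a single graph hides.

Proietti and Yuste-Ginel (2026) call two such families equivalent when one renaming of arguments turns the first into the second. They use this notion to rank classes of formalisms. Our question concerns two given frameworks: *if their completions are equivalent, how similar must their rules be, and can equivalence be recognised from the rules?* The first part measures how much abstraction loses. The second arises whenever one wants to check that a translation or a simplification of a framework has preserved its completions. It cannot be answered by listing them, since finitely many rules may generate infinitely many arguments.

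Our answer has three parts. First, every equivalence is induced by a renaming of the uncertain components that occur in arguments (Theorem 1). This holds for frameworks of any size and with any preferences.

Second, consider finite acyclic frameworks in which all rules are uncertain and no rule concludes a certain premise. For these we extract a small structure, the *skeleton*, which records how the rules feed into each other. The completions determine the skeleton and, in the absence of preferences, the skeleton determines the completions (Theorem 2).

Third, we study the complexity of equivalence for finite frameworks without preferences (Theorems 3–6, summarised in Table 1). The hardest instances arise from rules that are *certain*. When these are allowed, a single circular rule $p\to p$ makes equivalence hard for exact counting. Under full uncertainty the problem stays within the polynomial hierarchy, however circular the rules are.

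Section 2 reviews related work and Section 3 fixes the definitions. Section 4 proves the reconstruction results, and Section 5 the complexity results. Section 6 lists what remains open.

## 2 State of the Art and Contribution

Rule-incomplete ASPIC⁺ frameworks were defined by Yuste-Ginel and Proietti (2023), and premise-incomplete ones are studied by Odekerken et al. (2025). Proietti and Yuste-Ginel (2026) place both in a strict expressivity hierarchy, and Yuste-Ginel (2026) extends the comparison to uncertain preferences. These works concern expressivity or the status of conclusions. The closest statements to ours are Lemmas 2 and 4 of Proietti and Yuste-Ginel. They show, within one framework, that a set of arguments forces another argument exactly when it uses all the uncertain components of the latter. Theorem 1 recovers the components themselves.

The information lost by abstraction is discussed by Prakken and De Winter (2018), and Liao (2026) shows that attacks alone do not determine subargument structure. Section 4 gives positive results once completions are available. Strong equivalence (Oikarinen and Woltran, 2011; Rapberger and Ulbricht, 2023) is a different relation from the one studied here: it compares extensions under all additions, and depends on a semantics.

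Several of our tools come from elsewhere.

- Sets of rules that can be applied one after another form an antimatroid, and a finite antimatroid is determined by its lattice of feasible sets (see Korte et al., 1991). The proof of Theorem 1 adapts this classical idea. Yoshikawa et al. (2017) test in quadratic time whether two sets of Horn rules define the same antimatroid. Equivalence of completions demands more, because it also counts arguments and preserves defeats.
- The profiles of Section 5.1 adapt the description of arguments by claims and vulnerabilities (Rapberger and Ulbricht, 2023).
- Comparing very large numbers modulo a random number goes back to Schönhage (1979). Representing an integer as a difference of two counts is standard (Fenner et al., 1994).
- The proof of Theorem 5 is related to the work of Fournier et al. (2015) on monomials of arithmetic circuits. They also compute coefficients modulo primes with a counting oracle, and they hide unwanted monomials by adding all of them.

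To our knowledge, neither reconstruction from completions nor the decision problem for their equivalence has been studied for structured frameworks.

## 3 Structured Argumentation with Uncertain Components

### 3.1 ASPIC⁺ in Brief

**Definition 1** (Modgil and Prakken, 2013). A **structured argumentation framework** (SAF) consists of:

- a language $\mathcal L$ with a contrariness function $\overline{\,\cdot\,}:\mathcal L\to\wp(\mathcal L)$, under which every formula has a contradictory;
- disjoint sets of strict and defeasible rules $\langle B,\varphi\rangle$, where $B\subseteq\mathcal L$ is finite and $\varphi\in\mathcal L$;
- a partial function $\mathfrak n$ that names defeasible rules by formulas;
- disjoint sets of axioms and ordinary premises, jointly called premises;
- a preference relation $\preceq$ on arguments, with strict part $\prec$.

Rules and premises are the **components** of the framework, and $E$ is the set of all of them. The rule $\langle B,\varphi\rangle$, written $B\to\varphi$, has **body** $B$ and **head** $\varphi$. A premise $\varphi$ has empty body and head $\varphi$, and is a different component from the rule $\to\varphi$. A component is a **producer** of its head.

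**Definition 2.** An **argument** $X$ is a finite tree labelled by components. Its root carries a component $\mathsf{Top}(X)$, whose head is $\mathsf{Conc}(X)$. For each formula $\psi$ in the body of $\mathsf{Top}(X)$ there is exactly one immediate subargument with conclusion $\psi$, and there are no others. We write $E(X)$ for the set of labels of $X$. The **height** of $X$ is the number of nodes on a longest branch.

Thus reordering or repeating immediate subarguments does not create a new argument. This is how arguments are counted in the examples of Proietti and Yuste-Ginel.

**Definition 3.** A formula $\varphi$ **hits** a component $e$ if either

- $e$ is an ordinary premise or a defeasible rule, and $\varphi\in\overline{\mathsf{head}(e)}$; or
- $e$ is a named defeasible rule and $\varphi\in\overline{\mathfrak n(e)}$.

An argument $X$ **attacks** $Y$ on a subargument $Y'$ if $\mathsf{Conc}(X)$ hits $\mathsf{Top}(Y')$. The attack is a **defeat** if it is of the second kind, or $\mathsf{Conc}(Y')\notin\overline{\mathsf{Conc}(X)}$, or $X\not\prec Y'$. The graph of all arguments and defeats of a framework $T$ is $\mathsf{AF}(T)$.

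A framework is **without preferences** if $\preceq$ is empty. In that case

$$X\text{ defeats }Y\iff \mathsf{Conc}(X)\text{ hits some member of }E(Y).\tag{1}$$

### 3.2 Completions and Equivalence

**Definition 4** (after Proietti and Yuste-Ginel, 2026). An **incomplete SAF** (ISAF) is a SAF with a set $E^?\subseteq E$ of **uncertain** components. The others are **certain**. It is a **rul-ISAF** if $E^?$ contains only rules, and a **prem-ISAF** if $E^?$ contains only premises. Its **completions** are the graphs of the SAFs obtained by choosing $S\subseteq E^?$, deleting $E^?\setminus S$, and restricting $\mathfrak n$ and $\preceq$ accordingly.

The **support** of an argument is $\mathsf{supp}(X)=E(X)\cap E^?$. Put $\mathcal A_S=\{X\mid\mathsf{supp}(X)\subseteq S\}$. Whether $X$ defeats $Y$ depends only on data that survive as long as $X$ and $Y$ do. Hence the completion given by $S$ is the restriction of $\mathsf{AF}(T)$ to $\mathcal A_S$.

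**Definition 5** (Proietti and Yuste-Ginel, 2026). An **equivalence** from $T$ to $T'$ is a bijection $i$ between their arguments that maps the set of completions of $T$ onto that of $T'$. We write $T\approx T'$ if there is one.

Primed symbols refer to $T'$ throughout. A component that occurs in no argument affects no completion, so **we always delete such components**. Every formula in a body then has a producer. A framework is **finite** if its language is finite. For finite frameworks the deletion takes polynomial time, since forward chaining finds the components that occur in arguments.

**Definition 6.** The **dependency graph** of an ISAF has vertex set $E$ and an edge from $f$ to $e$ when $\mathsf{head}(f)\in\mathsf{body}(e)$. The ISAF is **acyclic** if this graph has no directed cycle, loops included. It is **fully uncertain** if every rule is uncertain and no certain premise is the head of a rule.

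In an acyclic framework, the components on a directed path have distinct heads. Indeed, two components with the same head have the same successors, so a repetition would close a cycle. It follows that no conclusion recurs along a branch of an argument, and that a finite acyclic framework has finitely many arguments.

In all constructions below, rules are strict and there are no preferences. The language consists of the atoms mentioned and their negations, and contrariness is classical negation.

## 4 Recovering Components from Completions

### 4.1 Arbitrary Frameworks

Definition 5 does not mention components. Our first result shows that an equivalence nevertheless has to respect the uncertain ones.

**Theorem 1.** *Let $T,T'$ be ISAFs, possibly infinite and with arbitrary preferences. A bijection $i$ between their arguments is an equivalence iff*

- *(a) $i$ is an isomorphism from $\mathsf{AF}(T)$ to $\mathsf{AF}(T')$; and*
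- *(b) there is a bijection $\pi:E^?\to E'^{\,?}$ with $\mathsf{supp}(i(X))=\pi[\mathsf{supp}(X)]$ for every $X$.*

*Proof.* [⇐] By (b), $i[\mathcal A_S]=\mathcal A'_{\pi[S]}$ for every $S$. By (a), the defeats correspond as well.

[⇒] The largest completion is mapped to the largest completion, which gives (a).

Call $S\subseteq E^?$ *feasible* if it is a union of supports, the empty union included. The map $S\mapsto\mathcal A_S$ is an order isomorphism from the feasible sets to the argument sets of completions. Its inverse takes the union of the supports. So $i$ induces an order isomorphism $\Phi$ between the feasible sets of $T$ and those of $T'$, with $i[\mathcal A_S]=\mathcal A'_{\Phi(S)}$.

Unions are suprema, so $\Phi$ preserves them, and $\Phi(\varnothing)=\varnothing$. Since $\mathsf{supp}(X)$ is the least feasible $S$ with $X\in\mathcal A_S$, we have
$$\Phi(\mathsf{supp}(X))=\mathsf{supp}(i(X)).$$
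Below, $S+e$ denotes $S\cup\{e\}$, where $e\notin S$.

[**Claim.** If $S\subsetneq U$ are feasible, then $S+e$ is feasible for some $e\in U\setminus S$.]

Take a smallest argument $X$ whose support is contained in $U$ but not in $S$. Its proper subarguments have supports within $S$. Hence $S\cup\mathsf{supp}(X)=S+\mathsf{Top}(X)$, which proves the claim.

So in both frameworks, one feasible set covers another exactly when it adds one element.

Let $e\in E^?$. There is a feasible $S$ such that $S+e$ is feasible: take a smallest argument containing $e$, and unite the supports of its proper subarguments. As $\Phi$ preserves covers, we can define $\pi_S(e)$ by $\Phi(S+e)=\Phi(S)+\pi_S(e)$. If $U$ is a second such set, then
$$\Phi((S\cup U)+e)=\Phi(S+e)\cup\Phi(U)=\Phi(S\cup U)\cup\{\pi_S(e)\}.$$
Thus $\pi_S(e)$ is the only element of $\Phi((S\cup U)+e)\setminus\Phi(S\cup U)$. By symmetry so is $\pi_U(e)$, and we may write $\pi(e)$.

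The same construction applied to $\Phi^{-1}$ gives the inverse of $\pi$. By the claim, every finite feasible $S$ is reached from $\varnothing$ through feasible sets, one element at a time. Therefore $\Phi(S)=\pi[S]$. Supports are finite, so (b) follows. ∎

The following special case will serve in the hardness proofs.

**Corollary 1.** *Two finite ISAFs without defeats are equivalent iff there is a bijection $\pi:E^?\to E'^{\,?}$ such that, for every $S$, $T$ has as many arguments with support $S$ as $T'$ has with support $\pi[S]$. If both are acyclic, this condition on $\pi$ amounts to $|\mathcal A_S|=|\mathcal A'_{\pi[S]}|$ for every $S$.*

*Proof.* The first statement is Theorem 1. In the acyclic case all counts are finite, so the second follows by Möbius inversion. ∎

### 4.2 Fully Uncertain Frameworks

Theorem 1 tells us which uncertain components an argument uses. We now ask how they are put together. In this subsection all frameworks are finite, acyclic and fully uncertain. Some information is still lost.

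**Example 1.** Let $T$ have the uncertain rules $\to p$, $\;p\to q$ and $q\to r$. Let $T'$ have $p,q\to r$ in place of the last one. Each has three arguments, with nested supports of sizes 1, 2 and 3, so $T\approx T'$.

Now add the uncertain rules $\to s$ and $s\to p$ to both. Then $T$ has two arguments for $r$ and $T'$ has four, and equivalence fails. The second use of $p$ has become visible because $p$ can be derived in two ways.

The next definition keeps exactly what is visible in this sense.

**Definition 7.** A **junction** is the set of all producers of a formula that occurs in some body and has at least two producers.

The **unfolding** of a component $e$ is a partial argument. Start from a root labelled $e$. As long as some node lacks a child for a body formula with exactly one producer, attach a child labelled by that producer. Each place where a child is still missing is a **gap**. It belongs to the junction that produces the missing formula.

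The **skeleton** of $T$ consists of the set $E$, the set of junctions, and:

- the numbers $m_e(J)$ of gaps in the unfolding of $e$ that belong to the junction $J$;
- the sets $\mathsf{nec}(e)=\bigcap\{\mathsf{supp}(X)\mid\mathsf{Top}(X)=e\}$;
- the relation $e\rhd f$, which holds when every argument with top $e$ defeats every argument with top $f$.

An isomorphism of skeletons is a bijection of components that preserves all these data.

**Theorem 2.** *Let $T,T'$ be finite, acyclic and fully uncertain. If $T\approx T'$, then their skeletons are isomorphic. For frameworks without preferences the converse also holds.*

*Proof.* [⇒] Take $i$ and $\pi$ from Theorem 1. The arguments with empty support are the certain premises, so $i$ matches these bijectively. Extend $\pi$ by this matching, and rename components so that $\pi$ is the identity. Then $i$ preserves supports. We show that the skeletons are equal.

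For a certain premise $e$ we have $\mathsf{nec}(e)=\varnothing$ and $m_e=0$, and $e$ lies in no junction. Erase the certain premises from $E$ and from all bodies, keeping distinct rules as distinct components. This changes neither the tops and supports of the other arguments, nor the junctions, nor the numbers $m_e(J)$. In Claims 1–4 we may therefore assume that $\mathsf{supp}(X)=E(X)$.

Write $f<e$ if the dependency graph has a non-empty path from $f$ to $e$. A *selection* $\sigma$ chooses one producer for each head. Let $X(e,\sigma)$ be the argument with top $e$ whose other nodes all carry selected producers. It exists by acyclicity. We call its support an *$e$-base*. An $e$-base contains at most one producer of each formula.

[**Claim 1.** The $e$-bases are the minimal supports containing $e$. Hence they are the same in $T$ and $T'$.]

Suppose $e\in\mathsf{supp}(Y)$. Every body formula of a member of $\mathsf{supp}(Y)$ has a producer in $\mathsf{supp}(Y)$. A selection that chooses such producers gives an $e$-base within $\mathsf{supp}(Y)$.

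Conversely, suppose $e\in\mathsf{supp}(Y)\subseteq\mathsf{supp}(X(e,\sigma))$. Then $Y$ has a subargument with top $e$. That subargument is $X(e,\sigma)$, since no other producers are available. So the two supports are equal.

[**Claim 2.** The order $<$ is the same in $T$ and $T'$, and $i$ preserves tops.]

Every member $f$ of an $e$-base satisfies $f\le e$. Conversely, the components on a path from $f$ to $e$ have distinct heads, so one selection chooses them all, and $f$ lies in the resulting $e$-base. By Claim 1 the orders agree. Finally, $\mathsf{Top}(X)$ is the greatest element of $\mathsf{supp}(X)$.

[**Claim 3.** The junctions are the same in $T$ and $T'$.]

It suffices to show that distinct $f,g$ lie in a common junction iff

- $\{e\mid f<e\}=\{e\mid g<e\}\ne\varnothing$, and
- no base contains both $f$ and $g$.

Two members of a junction have the same head, which occurs in a body, so they satisfy both conditions. Conversely, assume the conditions and let $e$ be minimal in the displayed set. Then the heads of $f$ and $g$ both lie in $\mathsf{body}(e)$. If the heads were different, a selection choosing $f$ and $g$ would give an $e$-base containing both. So they are equal.

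[**Claim 4.** The numbers $m_e(J)$ are the same in $T$ and $T'$.]

Fix two distinct members $\sigma(J),\tau(J)$ of each junction $J$. The members $\sigma(J)$ determine a selection on all formulas that occur in bodies, and hence the arguments $X(e,\sigma)$. Let $k_e(J)$ be the number of non-root nodes of $X(e,\sigma)$ labelled $\sigma(J)$. Let $S_0$ consist of all the $\sigma(J)$ and all components outside junctions.

Count the arguments with top $e$ and support within $S_0\cup\{e,\tau(J)\}$. The head of $e$ does not recur below the root. So a choice arises only at non-root nodes for the formula produced by $J$, where there are two options. No such node lies below another, and each option can be completed in exactly one way. The count is therefore $2^{k_e(J)}$. Since $i$ preserves tops and supports, $k_e(J)$ is the same in both frameworks.

Now cut $X(e,\sigma)$ at the gaps of the unfolding of $e$. This gives
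$$k_e(J)=m_e(J)+\sum_I m_e(I)\,k_{\sigma(I)}(J),$$
where $I$ ranges over junctions. The matrix $K(I,J)=k_{\sigma(I)}(J)$ is nilpotent, because $K(I,J)>0$ implies $\sigma(J)<\sigma(I)$. So, as row vectors, $m_e=k_e(\mathrm{Id}+K)^{-1}$. The right-hand side is the same in both frameworks, which proves the claim.

Returning to the original frameworks, $i$ preserves tops, supports and defeats. Hence $\mathsf{nec}$ and $\rhd$ agree too, and the skeletons are equal.

[⇐] Rename components so that the skeletons are equal. The uncertain components then agree, being those with $e\in\mathsf{nec}(e)$.

An argument $X$ with top $e$ arises in exactly one way by filling each gap in the unfolding of $e$ with an argument whose top lies in the junction of that gap. The uncertain labels of the unfolding belong to $\mathsf{nec}(e)$, and $\mathsf{nec}(e)\subseteq\mathsf{supp}(X)$. Hence $\mathsf{supp}(X)$ is the union of $\mathsf{nec}(e)$ and the supports of the fillers.

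If $m_e(J)>0$, all members of $J$ precede $e$ in the dependency order of $T$. By induction along that order, we obtain for each $e$ a support-preserving bijection between the arguments with top $e$ in $T$ and in $T'$. Together these form a bijection $i$ that preserves tops and supports.

By Theorem 1, it remains to show that $i$ preserves defeats in both directions. For this it suffices to prove, in either framework,
$$X\text{ defeats }Y\iff \mathsf{Top}(X)\rhd f\text{ for some }f\in\mathsf{supp}(Y)\cup\{\mathsf{Top}(Y)\}.$$
If the right-hand side holds, $X$ defeats a subargument of $Y$, and hence $Y$.

Conversely, by (1), let $\mathsf{Conc}(X)$ hit $g\in E(Y)$. If $g$ is uncertain or $g=\mathsf{Top}(Y)$, take $f=g$. Otherwise $g$ is a certain premise whose parent in $Y$ carries a rule $f\in\mathsf{supp}(Y)$. As $g$ is the only producer of its head, every argument with top $f$ contains $g$. So $\mathsf{Top}(X)\rhd f$. ∎

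Once the phenomenon of Example 1 is excluded, the bodies of rules can be recovered literally.

**Corollary 2.** *Let $T\approx T'$ be finite and acyclic, with all components uncertain. Suppose that no body in either framework contains distinct formulas $\varphi,\psi$ such that some argument for $\psi$ has a subargument for $\varphi$. Then, up to renaming components and formulas, $T$ and $T'$ have the same bodies and the same producers for each formula in a body.*

*Proof.* Suppose there is an edge from $f$ to $e$ and also a longer path from $f$ to $e$, whose last edge starts at $g$. Then $\mathsf{head}(f)$ and $\mathsf{head}(g)$ violate the hypothesis. So the edges are exactly the covering pairs of $<$, and Claim 2 recovers them. The formulas in bodies correspond to the junctions and to the remaining components that have a successor. Claim 3 recovers these. ∎

## 5 Deciding Equivalence

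Let **Equiv** be the problem of deciding $T\approx T'$ for two explicitly listed **finite ISAFs without preferences**. All frameworks in this section are of this kind.

We write GI for graph isomorphism. **Circuit isomorphism** (CI) asks whether two Boolean circuits compute the same function after a permutation of the variables (see Agrawal and Thierauf, 2000). It is $\mathsf{coNP}$-hard, as one circuit may be constant.

The class $\mathsf{C_=P}$ consists of the problems that ask whether two $\#\mathsf P$ functions agree on the input (Fenner et al., 1994). By the parsimonious Cook–Levin reduction, deciding whether two CNF formulas have equally many models is $\mathsf{C_=P}$-complete. Reductions are polynomial-time many-one, and deterministic unless stated otherwise.

### 5.1 Profiles

We first replace the possibly infinite set of arguments by a finite table.

Let $\mathsf{out}(X)$ be the set of arguments defeated by $X$, and let $C$ be the set of all values of $\mathsf{out}$. By (1), $\mathsf{out}(X)$ depends only on $\mathsf{Conc}(X)$. We therefore call it the *class* of that head, and $|C|\le|E|$. Put $\mathsf{in}(Y)=\{c\in C\mid Y\in c\}$. Then $X$ defeats $Y$ iff $\mathsf{out}(X)\in\mathsf{in}(Y)$.

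**Definition 8.** The **profile** of $X$ is $(\mathsf{supp}(X),\mathsf{out}(X),\mathsf{in}(X))$. For $S\subseteq E^?$, $c\in C$ and $V\subseteq C$, let $\mu(S,c,V)\in\mathbb N\cup\{\infty\}$ be the number of arguments with profile $(S,c,V)$. Let
$$N(S,c,V)=\sum_{S_1\subseteq S,\ V_1\subseteq V}\mu(S_1,c,V_1).$$
The numbers $\mu_h$ and $N_h$ count only arguments of height at most $h$.

Note that $\mathsf{Top}(X)$ and $E(X)$ determine the profile of $X$.

**Lemma 1.** *$T\approx T'$ iff there are bijections $\pi:E^?\to E'^{\,?}$ and $\rho:C\to C'$ such that $\mu(S,c,V)=\mu'(\pi[S],\rho(c),\rho[V])$ for all $S,c,V$.*

*Proof.* Given an equivalence $i$, take $\pi$ from Theorem 1 and put $\rho(c)=i[c]$. Conversely, there are only countably many arguments, so equal counts give bijections between the arguments with corresponding profiles. Their union satisfies (a) and (b) of Theorem 1. ∎

From now on $n\ge2$ bounds the number of components of each framework, and $H=n^2$.

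**Lemma 2.** *The partition of heads into classes is computable in polynomial time. There are at most $2^{n^h}$ arguments of height at most $h$. The residue of $N_h(S,c,V)$ modulo $q$ is computable in time polynomial in the size of $T$, in $h$ and in $\log q$.*

*Proof.* The class of $\varphi$ is contained in that of $\psi$ iff, after deleting the components hit by $\psi$, no component hit by $\varphi$ occurs in an argument. Forward chaining decides this.

Let $t_h$ count the arguments of height at most $h$. Bodies have at most $n$ formulas, so $t_{h+1}\le n\max(1,t_h)^n$. By induction, $t_h\le2^{n^h-1}$.

Finally, delete $E^?\setminus S$ and every component hit by a head whose class is outside $V$. By (1), the surviving arguments are those with $\mathsf{supp}(X)\subseteq S$ and $\mathsf{in}(X)\subseteq V$. The number $a_h(\varphi)$ of them with conclusion $\varphi$ and height at most $h$ satisfies
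$$a_0(\varphi)=0,\qquad a_{h+1}(\varphi)=\sum_{e}\ \prod_{\psi\in\mathsf{body}(e)}a_h(\psi),$$
where $e$ ranges over the surviving producers of $\varphi$. Evaluate this modulo $q$ and sum over the heads of class $c$. ∎

We will combine this with an elementary fact.

**Fact 1.** A non-zero integer of absolute value at most $2^b$ has at most $b$ prime divisors. Hence two natural numbers at most $2^b$ are equal iff they are congruent modulo all numbers of $O(\log b)$ bits.

For $b=n^h$ with $h\le2H$, these moduli have polynomial length. The next lemma deals with infinite counts.

**Lemma 3.** *Let $p$ be a profile. If $\mu_{2H}(p)=\mu_H(p)$, then $\mu(p)=\mu_H(p)$. Otherwise $\mu(p)=\infty$. Moreover, $\mu(p)>0$ implies $\mu_H(p)>0$.*

*Proof.* Everything is clear if no argument with profile $p$ is higher than $H$. So let $X$ be one that is.

Along a branch, the sets $E(Y)$ of the subarguments form a chain of non-empty sets, and so take at most $n$ values. Among the last $H+1$ nodes of a longest branch, two therefore root subarguments $Y$ and $Z$, with $Z$ properly inside $Y$, that have the same top and the same set of components. Replacing either occurrence by the other preserves $\mathsf{Top}(X)$ and $E(X)$, and so the profile.

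Replacing $Z$ by $Y$ adds nodes and does not lower the height. This can be repeated, so $\mu(p)=\infty$.

Replacing $Y$ by $Z$ removes nodes and lowers the height by at most $H$. Repeating this leads to an argument of height at most $H$, whose predecessor has height in $(H,2H]$. Hence $0<\mu_H(p)<\mu_{2H}(p)$. ∎

Two of our lower bounds will be proved for prem-ISAFs of a special form. Call a prem-ISAF **plain** if its rules are strict and its premises are uncertain axioms that head no rule. We also require that its rules and premises contain only atoms, with contrariness given by classical negation. A plain prem-ISAF has no defeats.

**Lemma 4.** *Equiv on plain prem-ISAFs reduces to Equiv on rul-ISAFs without defeats, and to Equiv on frameworks with no uncertain components. Neither reduction adds a cycle.*

*Proof.* For the first reduction, replace each axiom $u$ by the uncertain rule $\to u$.

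For the second, make each axiom $u$ a certain ordinary premise and add the certain rule $\to\neg u$. The new argument for $\neg u$ defeats exactly the old arguments with $u$ in their support, of which there is at least one. No other argument defeats anything. An isomorphism between two such graphs is thus precisely a pair $(i,\pi)$ as in Theorem 1 for the original frameworks. ∎

### 5.2 Acyclic Frameworks

An acyclic framework may have doubly exponentially many arguments. Under full uncertainty, the skeleton makes this irrelevant.

**Theorem 3.** *Equiv on acyclic, fully uncertain frameworks is GI-complete.*

*Proof.* The skeleton can be computed in polynomial time:

- $m_e(J)$ is a sum over $\psi\in\mathsf{body}(e)$. The term for $\psi$ is $m_f(J)$ if $f$ is its only producer, $1$ if its producers form $J$, and $0$ otherwise. These numbers are at most $n^n$.
- An uncertain $f$ lies in $\mathsf{nec}(e)$ iff deleting $f$ leaves no argument with top $e$.
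- $e\rhd f$ iff deleting the components hit by $\mathsf{head}(e)$ leaves no argument with top $f$.

Present the skeleton as a relational structure on components and junctions, with one binary relation for each bit position of the numbers $m_e(J)$. Isomorphism of explicitly listed relational structures reduces to GI (Miller, 1979). By Theorem 2, so does our problem.

For hardness, associate with a graph the uncertain rules $\to p_v$ for its vertices $v$, and $p_u,p_v\to q$ for its edges $\{u,v\}$. There is one argument with support $\{v\}$ for each vertex, and one with support $\{u,v,\{u,v\}\}$ for each edge, where rules are named by vertices and edges. By Corollary 1, two such frameworks are equivalent iff the graphs are isomorphic. ∎

Certain rules leave no trace in supports. They can therefore carry out a computation whose only visible effect is the size of each completion.

**Theorem 4.** *Equiv on acyclic frameworks lies in $\Sigma_2^p$. Moreover:*

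- *(a) CI reduces to it, already on plain prem-ISAFs;*
- *(b) it reduces to CI by a randomised reduction that never errs on equivalent pairs, and errs with probability at most $1/4$ on the others.*

*Proof.* All arguments have height at most $n$, so $N=N_n$ is finite. By Lemma 1 and Möbius inversion, $T\approx T'$ iff there are $\pi,\rho$ with
$$N(S,c,V)=N'(\pi[S],\rho(c),\rho[V])\quad\text{for all }S,c,V.\tag{2}$$
Guess $\pi,\rho$ and quantify universally over $S,c,V$ and a modulus. Lemma 2 and Fact 1 give membership in $\Sigma_2^p$.

**(a)** Let $f,g$ be circuits over $x_1,\dots,x_k$, with NOT and AND gates. We first build an arithmetic circuit with inputs $2,2x_1,\dots,2x_k$ and gates for copying, subtraction and multiplication.

Each Boolean gate $b$ receives two arithmetic gates, with values $\lambda_b$ and $\lambda_b\,b(x)$, where $\lambda_b$ is a positive constant. For a variable these are $2$ and $2x_j$. For $\neg b$ they are $\lambda_b$ and $\lambda_b-\lambda_b\,b(x)$. For a conjunction, multiply the corresponding values.

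Two further multiplications give gates $F,G$ with values $\lambda f(x)$ and $\lambda g(x)$, where $\lambda=\lambda_f\lambda_g$. By inserting copies, we make the two operands of each binary gate distinct.

The framework $T_0$ has uncertain axioms $u_1,\dots,u_k$ and the certain rule $\to t$. Each arithmetic gate $z$ has atoms $z^+,z^-$ and the following certain rules, where $\varepsilon,\eta$ range over signs.

| Gate | Rules |
|---|---|
| $z=2$ | $\to z^+$ and $t\to z^+$ |
| $z=2x_j$ | $u_l\to z^+$ for all $l$; $\;u_j,t\to z^+$; $\;u_l\to z^-$ for $l\ne j$ |
| $z=a$ | $a^\varepsilon\to z^\varepsilon$ |
| $z=a-b$ | $a^\varepsilon\to z^\varepsilon$ and $b^\varepsilon\to z^{-\varepsilon}$ |
| $z=ab$ | $a^\varepsilon,b^\eta\to z^{\varepsilon\eta}$ |

Let $S$ be a set of axioms with characteristic vector $x$, and let $\#\varphi$ count the arguments for $\varphi$ in $\mathcal A_S$. For the gate $2x_j$ we have $\#z^\pm=|S|\pm x_j$. By induction on gates:

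- $\#z^+-\#z^-$ is the value of $z$ at $x$;
- $s_z=\#z^++\#z^-$ depends only on $|S|$, since $s_{a-b}=s_a+s_b$ and $s_{ab}=s_as_b$.

So the size of $\mathcal A_S$ in $T_0$ depends only on $|S|$.

Obtain $T_f$ by adding the certain rules $F^+\to o_1$, $\;F^+\to o_2$, $\;G^+\to o_3$ and $G^-\to o_3$. The number of arguments that they add to $\mathcal A_S$ is
$$2\,\#F^++s_G=s_F+s_G+\lambda f(x).$$
Obtain $T_g$ in the same way, with $F$ and $G$ exchanged. For one function $s$, the sizes of $\mathcal A_S$ in the two frameworks are then $s(|S|)+\lambda f(x)$ and $s(|S|)+\lambda g(x)$. By Corollary 1, $T_f\approx T_g$ iff a permutation of the variables turns $f$ into $g$.

**(b)** We may assume $|E^?|=|E'^{\,?}|$ and $|C|=|C'|$, since otherwise we output a fixed negative instance.

The tables $N,N'$ have at most $M=2n4^n$ entries in total, each at most $2^{n^n}$. By Fact 1, at most $M^2n^n$ primes make two different entries congruent. For a suitable $\ell$ polynomial in $n$, random sampling finds in polynomial time a prime $q<2^\ell$ that avoids them with probability at least $3/4$. If sampling finds no prime, take $q=2$.

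Condition (2) always implies its version modulo $q$, and for a good $q$ the converse holds. It remains to express the modular version as an instance of CI.

Let $Z$ be the disjoint union of $E^?$, $C$ and a copy $\{c^*\mid c\in C\}$. Define families of subsets of $Z$:

- $\mathcal F_0=\{\{c\}\mid c\in C\}$ and $\mathcal F_1=\{\{c,c^*\}\mid c\in C\}$;
- for $1\le j\le\ell$, $\mathcal F_{j+1}$ consists of the sets $S\cup V\cup\{c^*\}$ such that the $j$-th bit of $N(S,c,V)\bmod q$ is 1.

The bijections $Z\to Z'$ that map each $\mathcal F_j$ onto $\mathcal F'_j$ correspond exactly to the pairs $(\pi,\rho)$ satisfying (2) modulo $q$.

To merge the families, add new points $w_0,\dots,w_{\ell+3}$. Let $\mathcal F$ consist of $\{w_0\}$, all pairs $\{w_j,w_{j+1}\}$, and all sets $A\cup\{w_j,w_{j+1},w_{j+2}\}$ with $A\in\mathcal F_j$. The members of size at most two form a path with one marked end. So an isomorphism from $\mathcal F$ to $\mathcal F'$ fixes every $w_j$, and amounts to a bijection $Z\to Z'$ respecting every $\mathcal F_j$.

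By Lemma 2, membership in $\mathcal F$ and in $\mathcal F'$ is decidable in polynomial time. We output circuits for their characteristic functions. ∎

### 5.3 Cyclic Frameworks

Möbius inversion fails when some counts are infinite. We exploit this by making every count infinite except one.

**Theorem 5.** *Equiv lies in $\mathsf{PH}^{\#\mathsf P}$, and hence in $\mathsf{PSPACE}$. It is $\mathsf{C_=P}$-hard, already on plain prem-ISAFs whose only cycle is a single rule of the form $p\to p$.*

*Proof.* [Membership] Following Lemma 1, guess $\pi,\rho$ and quantify universally over a profile $p$, with image $p'$. By Lemma 3, the statement $\mu(p)=\mu'(p')$ is a Boolean combination of equalities between $\mu_H(p)$, $\mu_{2H}(p)$, $\mu'_H(p')$ and $\mu'_{2H}(p')$.

By Möbius inversion, each of these numbers is a signed sum of at most $4^n$ values of some $N_h$ or $N'_h$. By Lemma 2, its residue modulo $q$ is computable with a $\#\mathsf P$ oracle, by summing the residues of the positive and negative terms separately. By Fact 1, each equality needs just one further universal quantifier, over moduli of polynomial length.

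[Hardness] Let $\alpha,\beta$ be CNF formulas. By adding variables fixed by unit clauses, and by repeating clauses, we may assume that both have variables $x_1,\dots,x_v$ and clauses numbered $1,\dots,k$, with $k\ge1$.

The framework $T_\alpha$ has the uncertain axioms $U=\{u_0,\dots,u_k\}$ and two groups of certain rules.

The first group counts models. It contains $\to c_0$ and $c_v,u_0\to o$. For $1\le t\le v$ and each literal $l\in\{x_t,\neg x_t\}$, it also contains
$$\{c_{t-1}\}\cup\{u_j\mid l\text{ occurs in clause }j\}\to d_l\qquad\text{and}\qquad d_l\to c_t.$$
The arguments for $o$ correspond bijectively to assignments. The support of such an argument consists of $u_0$ and the $u_j$ of the satisfied clauses. No other argument with its top in this group uses $u_0$. So the number of them with support $U$ is $\#\alpha$, the number of models of $\alpha$.

The second group hides all other supports. It contains $\to a_0$, the circular rule $b_{k+1}\to b_{k+1}$, and
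$$a_j,u_j\to a_{j+1},\qquad a_j\to b_{j+1}\qquad(0\le j\le k),$$
$$b_j,u_j\to b_{j+1},\qquad b_j\to b_{j+1}\qquad(1\le j\le k).$$
An argument for $a_j$ uses all of $u_0,\dots,u_{j-1}$. The supports of the arguments for $b_j$ are exactly the proper subsets of these axioms. By the circular rule, every proper subset of $U$ is the support of infinitely many arguments. Only the argument for $a_{k+1}$ has support $U$.

So $T_\alpha$ has $\#\alpha+1$ arguments with support $U$, and infinitely many with each other support. Build $T_\beta$ likewise. By Corollary 1, $T_\alpha\approx T_\beta$ iff $\#\alpha=\#\beta$. ∎

**Corollary 3.** *$\mathsf{PH}^{\mathrm{Equiv}}=\mathsf{PH}^{\#\mathsf P}$. If Equiv lies in the polynomial hierarchy, then the hierarchy collapses.*

*Proof.* The answers of a $\#\mathsf P$ oracle can be guessed and then verified with a $\mathsf{C_=P}$ oracle. So $\mathsf P^{\#\mathsf P}\subseteq\mathsf{NP}^{\mathrm{Equiv}}$, which together with the upper bound gives the equality. By Toda's theorem, $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ (Toda, 1991). Hence $\mathrm{Equiv}\in\Sigma_j^p$ implies $\mathsf{PH}\subseteq\Sigma_{j+1}^p$. ∎

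The construction needs its circular rule to be certain. If that rule could be switched off, the hidden counts would be exposed. The next theorem shows that full uncertainty removes this source of hardness in general, although cycles still cause another.

**Theorem 6.** *Equiv on fully uncertain frameworks lies in $\Sigma_3^p$. It is $\mathsf{coNP}$-hard, already on fully uncertain rul-ISAFs without premises or defeats.*

*Proof.* [Membership] Call $S\subseteq E^?$ *cyclic* if it contains a cycle of the dependency graph. The certain components are premises and lie on no cycle. So if $S$ is not cyclic, then $N(S,c,V)=N_n(S,c,V)$ is finite.

If $S$ is cyclic, then $\mu(S,c,V)\in\{0,\infty\}$. To see this, let $X$ have support $S$, and let $e_1,\dots,e_r,e_1$ be a cycle in $S$. Take a subargument $Y$ with top $e_1$. Apply $e_2,\dots,e_r,e_1$ to it in turn, using subarguments of $X$ for the other body formulas. These exist because each $e_j$ occurs in $X$. Substituting the result for $Y$ gives a larger argument with the same top and components, and this can be repeated.

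Consequently, $(\pi,\rho)$ satisfies the condition of Lemma 1 iff the following hold for every profile $p=(S,c,V)$, with image $p'=(S',c',V')$:

1. $\mu(p)>0$ iff $\mu'(p')>0$;
2. if $\mu(p)>0$, then $S$ is cyclic iff $S'$ is cyclic;
3. if neither $S$ nor $S'$ is cyclic, then $N(p)=N'(p')$.

Necessity is immediate. For sufficiency, the sets $S$ covered by item 3 are closed under subsets, so Möbius inversion gives $\mu(p)=\mu'(p')$ for them. For the other sets, items 1 and 2 make both counts zero or both infinite.

The test $\mu(p)>0$ is in $\mathsf{NP}$. By Lemma 3, a witness $X$ can be chosen of height at most $H$. Guess the set $Q=E(X)$ and the subtree formed by paths from the root to one occurrence of each member of $Q$. It has at most $nH$ nodes. Then check that:

- the subtree is a partial argument whose set of labels is $Q$;
- every missing body formula has an argument built from $Q$;
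- $Q$ and the root label yield the profile $p$.

The equality in item 3 is a $\mathsf{coNP}$ test, by Lemma 2 and Fact 1. So the condition on $(\pi,\rho)$ is in $\Pi_2^p$, and the problem is in $\Sigma_3^p$.

[Hardness] Take a graph with $w\ge1$ vertices and an integer $1\le k\le w$. We build two frameworks that are equivalent iff the graph has no independent set of size $k$. Their common acyclic part $T_0$ has the following uncertain rules:

- $\to t$;
- for each vertex $v$: $\;\to d_v$, $\;t\to d_v$ and $d_v\to y$;
- $y\to y_j$ for $1\le j\le w+k-1$;
- for each edge $a=\{u,v\}$: $\;d_u\to s_a$, $\;d_v\to s_a$, and $s_a\to s_{a,j}$ for $1\le j\le4$;
- one rule with head $g$, whose body consists of $t$, all $y_j$ and all $s_{a,j}$.

An argument for $g$ fills $w+k-1$ *free slots* with vertices, and four slots of each edge with ends of that edge. In each slot filled with $v$, it then picks one of the two producers of $d_v$.

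Apart from the rules common to all these arguments, the support records:

- the non-empty set $Y$ of vertices in free slots;
- for each edge $a$, the non-empty set $Z_a$ of ends in its slots;
- for each $v\in Y\cup\bigcup_aZ_a$, the non-empty set $P_v$ of producers of $d_v$ that are used.

Call any data of this form a *pattern*. Viewed as sets of rules, patterns are closed under union. Let $\mathcal S$ be the family of supports of the arguments for $g$ in $T_0$.

[**Claim.** $\mathcal S$ is closed under union iff there is no independent set of size $k$.]

Suppose there is none, and take any pattern. The vertices outside $\bigcup_aZ_a$ form an independent set $I$, so $|I|\le k-1$. Share the four slots of each edge $a$ equally among $Z_a$. Give two free slots to each vertex of $Y\cap I$, and one to each other vertex of $Y$. This uses at most $w+k-1$ free slots, and any member of $Y$ can fill the rest. Every vertex in use now has at least two slots, so the sets $P_v$ can be realised. Hence every pattern lies in $\mathcal S$, which is therefore closed under union.

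Conversely, let $I$ be independent of size $k$, and choose an end $z_a\notin I$ of each edge $a$. Unite the supports of all arguments that fill the slots of each edge $a$ with $z_a$. In the resulting pattern, $Y$ contains every vertex, $Z_a=\{z_a\}$, and each $P_v$ contains both producers. Realising it would take two free slots for each vertex of $I$ and one for each other vertex, that is, $w+k$ free slots. So this union is not in $\mathcal S$, and the claim is proved.

Obtain $T_1$ and $T_2$ from $T_0$ by adding two uncertain rules $r_1,r_2$. In both, $r_1$ is $g\to g'$. In $T_1$ the rule $r_2$ is $g'\to g$, and in $T_2$ it is $g,g'\to g$.

The arguments without $r_2$ are the same in both frameworks. An argument of $T_1$ containing $r_2$ is built on exactly one argument of $T_0$ for $g$. So the supports containing $r_2$ are the sets $S\cup\{r_1,r_2\}$ with $S\in\mathcal S$.

In $T_2$, any list of two or more such arguments can be combined, with repetitions allowed. There $S$ ranges over all non-empty finite unions of members of $\mathcal S$. In both frameworks, each support containing $r_2$ occurs infinitely often.

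If $\mathcal S$ is closed under union, all counts agree. Otherwise $T_2$ has strictly more distinct supports than $T_1$. Corollary 1 and the claim complete the reduction. ∎

### 5.4 Summary of Results

| | Fully uncertain | Any set of uncertain components |
|---|---|---|
| **Acyclic** | GI-complete (Th. 3) | equivalent to CI under randomised reductions (Th. 4) |
| **Cycles allowed** | $\mathsf{coNP}$-hard, in $\Sigma_3^p$ (Th. 6) | $\mathsf{C_=P}$-hard, in $\mathsf{PH}^{\#\mathsf P}$ (Th. 5) |

*Table 1. Equivalence of finite ISAFs without preferences.*

By Lemma 4, the right-hand column holds separately for prem-ISAFs, for rul-ISAFs and for frameworks with no uncertainty. In the last case the problem is isomorphism of the defeat graphs of two ordinary ASPIC⁺ frameworks.

**Remark 1** (On the hypotheses of Theorem 2). Suppose that, on some class of frameworks, equivalence coincides with isomorphism of structures computable in polynomial time. Then Equiv on that class is in $\mathsf{NP}$. By Theorems 4 and 6, dropping either full uncertainty or acyclicity makes the problem $\mathsf{coNP}$-hard. So neither larger class has an efficiently computable analogue of the skeleton, unless $\mathsf{NP}=\mathsf{coNP}$.

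**Remark 2** (Assumption-based argumentation). An ABA framework with tree-based arguments fits Section 3. Its components are rules and assumptions, and a formula hits an assumption when it is its contrary. Defeat then satisfies (1), which is all that the proofs require of it. In the constructions, read each axiom $u$ as an assumption with contrary $\neg u$. Theorems 1–6 thus carry over to ABA with uncertain rules or assumptions.

## 6 Conclusions and Research Perspectives

We asked what the completions of a structured framework reveal about it. They always identify the uncertain components of each argument, up to renaming. For finite, acyclic, fully uncertain frameworks without preferences, they carry exactly the information in the skeleton. When rules are certain, they can hide the evaluation of an arbitrary Boolean circuit, and one certain circular rule suffices to make equivalence hard for exact counting.

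Three questions remain open. First, the bounds in the second row of Table 1 do not match, and we have no completeness result for either cell. Second, the upper bounds and the converse in Theorem 2 assume that there are no preferences. Under the last-link or weakest-link principle, the arguments that $X$ defeats depend on more than its conclusion, so the profiles of Section 5.1 no longer suffice. Third, Definition 5 counts arguments even when they have the same profile. One could instead identify such arguments. This would remove the counts on which Theorems 2, 4 and 5 rely, and it would be useful to know how much of the rule structure would still be recoverable.
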